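\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\what}{\hat{\mathbf{w}}}
\newcommand{\wtil}{\tilde{\mathbf{w}}}
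\newcommand{\xt}{\tilde{\mathbf{x}}_{n,k}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}

\title{A Short Proof of the Implicit Bias of Gradient Descent\\ on Separable Multiclass Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On linearly separable data, unregularized gradient descent favors the maximum-margin classifier. \citet{ravi2024} proved a sharp form of this statement for convex Permutation Equivariant and Relative Margin-based (PERM) losses with an exponential tail: the iterates stay within bounded distance of $\what\log t$, where $\what$ is the multiclass hard-margin SVM. We give a self-contained, one-page proof of their theorem. A translate of the curve $\what\log t$ obeys the gradient descent recursion up to summable errors, and a gradient step does not increase distances, so the triangle inequality finishes the proof. The same method gives directional convergence on every separable dataset, and a bounded residual at every learning rate for cross-entropy and PairLogLoss. We also show by example that the explicit learning rate bound in the original statement does not by itself make the rate sufficiently small.
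\end{abstract}

\section{Introduction}

When many classifiers fit the training data, the training algorithm decides which one is returned. This preference is called \emph{implicit bias}. The basic example is due to \citet{soudry2018}: for a linear model, separable binary data and a loss with an exponential tail, gradient descent converges in direction to the hard-margin SVM solution $\what$. They also treated multiclass cross-entropy. Using the PERM framework of \citet{wang2024}, \citet{ravi2024} defined an exponential tail property for general multiclass losses and proved, under a non-degeneracy assumption on the data, that the iterates satisfy $\bfw(t)=\what\log t+O(1)$.

Both works apply the tail bounds at the iterate $\bfw(t)$, whose location is what one is trying to determine. They must therefore first show that the iterates reach the region where the bounds are valid, and then argue by cases about the unknown residual. In this work, we apply the tail bounds only along an explicit curve, where doing so is a substitution. Convexity then carries the conclusion from the curve to the iterates.

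\subsection{Contributions}

\paragraph{A short proof of multiclass implicit bias (Theorem~\ref{thm:main})}
We derive \citet[Theorem 3.4]{ravi2024} from one textbook inequality and one evaluation of the gradient. Section~\ref{sec:proof} contains the entire argument, including a proof of the textbook inequality, and uses no earlier result on implicit bias.

\paragraph{The role of the hypotheses (Appendices~\ref{app:counter}--\ref{app:wtilde})}
The appendices are not needed for the main proof. They show that the words ``sufficiently small'' cannot be deleted from the original learning rate condition, that losses with bounded gradient need no such condition, and that directional convergence needs no non-degeneracy assumption. They also cover the multiclass exponential loss, which is not globally smooth.

\subsection{Related Work}

\citet{soudry2018} introduce the curve $\what\log t+\wtil$ and observe that its increment cancels the leading term of the gradient step. We take both the curve and the cancellation from them. \citet{ravi2024} extend their analysis to PERM losses, and we know of no other proof of the bounded residual at that level of generality. Remark~\ref{rem:compare} compares their proof with ours.

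Convexity has been used in other ways in the binary setting. \citet{ji2020} compare gradient descent with the regularization path, which identifies the limiting direction but does not bound the residual. For the exponential loss and almost all datasets, \citet{ji2021} bound the component of the iterates orthogonal to $\what$ with the help of a dual convergence analysis. \citet{wu2023} bound this component for the logistic loss at any constant learning rate. For multiclass cross-entropy, directional convergence also follows from the analysis of homogeneous models by \citet{lyu2020}.

The nonexpansiveness of a gradient step is classical \citep{baillon1977,nesterov2004}, as is the comparison of orbits of nonexpansive dynamics with ``almost-orbits'' \citep{miyadera1982}. In learning theory, nonexpansiveness underlies the stability bounds of \citet{hardt2016}. Closest to us in method, \citet{xiao2026} use it to compare logistic gradient descent with ideal paths at large initialization. Our contribution is the observation that the curve of \citet{soudry2018} is an almost-orbit, and that this alone proves the theorem.

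\subsection{Notations}

There are $K\ge2$ classes and $d\ge1$ features, and $[K]:=\{1,\dots,K\}$. We write $\|\cdot\|$ for the Euclidean norm, $\sigma_{\max}$ for the largest singular value, $\otimes$ for the Kronecker product, and $\mathbf{e}_1,\dots,\mathbf{e}_K$ for the standard basis of $\bbR^K$. Asymptotic notation refers to $t\to\infty$, and its constants may depend on everything except $t$.

\section{Multiclass Loss Functions}

A multiclass loss assigns a value $\mathcal{L}_y(\bfs)$ to a vector of class scores $\bfs\in\bbR^K$ and a label $y\in[K]$.

\subsection{PERM losses and regularity assumptions}

A loss is PERM if it is unchanged by relabeling the classes and depends on the scores only through their differences. We use the equivalent relative margin form.

\begin{definition}[PERM loss \citep{wang2024}]
The loss $\mathcal{L}$ is \emph{PERM} if there is a symmetric function $\psi:\bbR^{K-1}\to\bbR$, called its \emph{template}, such that $\mathcal{L}_y(\bfs)=\psi\big((s_y-s_k)_{k\ne y}\big)$ for all $\bfs$ and $y$.
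\end{definition}

A differentiable function is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz. It is \emph{strictly decreasing} if all of its partial derivatives are negative everywhere.

\subsection{The exponential tail property}

\begin{definition}[Exponential tail \citep{ravi2024}]\label{def:ET}
A PERM loss with template $\psi$ has an \emph{exponential tail} if there are $c>0$ and $u_0\in\bbR$ such that, whenever $\min_j u_j>u_0$,
\begin{equation}\label{eq:ET}
c\Big(1-\sum_{j=1}^{K-1}e^{-u_j}\Big)e^{-u_i}\;\le\;-\frac{\partial\psi}{\partial u_i}(\bfu)\;\le\;c\,e^{-u_i}
\qquad\text{for all } i\in[K-1].
\end{equation}
\end{definition}

The original definition has one threshold for each inequality, and $u_0$ is the larger of the two. Examples with $c=1$ are cross-entropy, $\psi(\bfu)=\log(1+\sum_i e^{-u_i})$; PairLogLoss, $\psi(\bfu)=\sum_i\log(1+e^{-u_i})$; and the multiclass exponential loss, $\psi(\bfu)=\sum_i e^{-u_i}$.

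\section{Main Result}

Fix a dataset $(\bfx_1,y_1),\dots,(\bfx_N,y_N)\in\bbR^d\times[K]$, and let $\bfX\in\bbR^{d\times N}$ have columns $\bfx_n$. Stack the class weights $\bfw_1,\dots,\bfw_K\in\bbR^d$ into $\bfw\in\bbR^{dK}$. For each pair in $\cI:=\{(n,k)\in[N]\times[K]:k\ne y_n\}$, let $\xt:=(\mathbf{e}_{y_n}-\mathbf{e}_k)\otimes\bfx_n$. The numbers $\xt^\top\bfw=(\bfw_{y_n}-\bfw_k)^\top\bfx_n$ are the \emph{relative margins} of $\bfw$. The risk and its negative gradient are
\begin{equation}\label{eq:risk}
\risk(\bfw)=\sum_{n=1}^N\psi\big((\xt^\top\bfw)_{k\ne y_n}\big),
\qquad
-\nabla\risk(\bfw)=\sum_{(n,k)\in\cI}g_{n,k}(\bfw)\,\xt,
\end{equation}
where $-g_{n,k}(\bfw)$ is the partial derivative of the $n$-th summand with respect to its argument $\xt^\top\bfw$. Gradient descent with learning rate $\eta>0$ is the iteration
\[
\bfw(t+1)=T(\bfw(t)),\qquad T(\bfw):=\bfw-\eta\nabla\risk(\bfw).
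\]

Our four assumptions are those of \citet[Assumptions 3.1--3.3 and 4.1]{ravi2024}.

\begin{assumption}\label{as:loss}
The template $\psi$ is convex, $\beta$-smooth, strictly decreasing and non-negative.
\end{assumption}

\begin{assumption}\label{as:ET}
The loss has an exponential tail (Definition~\ref{def:ET}).
\end{assumption}

\begin{assumption}\label{as:sep}
Some $\bfw\in\bbR^{dK}$ satisfies $\xt^\top\bfw\ge1$ for all $(n,k)\in\cI$.
\end{assumption}

Define the hard-margin multiclass SVM solution and its set of support pairs by
\[
\what:=\argmin_{\bfw}\big\{\tfrac12\|\bfw\|^2:\ \xt^\top\bfw\ge1\text{ for all }(n,k)\in\cI\big\},
\qquad
\cS:=\{(n,k)\in\cI:\xt^\top\what=1\}.
\]
The KKT conditions give dual variables $\alpha_{n,k}\ge0$ with $\what=\sum_{(n,k)\in\cS}\alpha_{n,k}\xt$.

\begin{assumption}\label{as:wtilde}
For some such dual variables, there is $\wtil\in\bbR^{dK}$ with $\eta\exp(-\xt^\top\wtil)=\alpha_{n,k}$ for all $(n,k)\in\cS$.
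\end{assumption}

The risk is a convex, $\beta$-smooth function of the relative margins, which are linear in $\bfw$. Since $\sum_{k\ne y}(s_y-s_k)^2\le\sum_{j<k}(s_j-s_k)^2\le K\|\bfs\|^2$ for all $\bfs\in\bbR^K$, we have
\[
\sum_{(n,k)\in\cI}(\xt^\top\bfw)^2\le K\sum_{k=1}^K\|\bfX^\top\bfw_k\|^2\le K\sigma_{\max}^2(\bfX)\|\bfw\|^2 .
\]
Hence $\risk$ is convex and $K\beta\sigma_{\max}^2(\bfX)$-smooth. We can now state the theorem.

\begin{theorem}[{\citealp[Theorem 3.4]{ravi2024}}]\label{thm:main}
Let Assumptions~\ref{as:loss}--\ref{as:wtilde} hold, and let $L>0$ be any constant for which $\risk$ is $L$-smooth. For every learning rate $0<\eta\le2/L$ and every initialization $\bfw(0)$,
\[
\bfw(t)=\what\log t+\brho(t)\qquad\text{with}\qquad\sup_{t\ge1}\|\brho(t)\|<\infty .
\]
In particular, $\bfw(t)/\|\bfw(t)\|\to\what/\|\what\|$.
\end{theorem}

\begin{remark}[The learning rate]\label{rem:rate}
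\citet{ravi2024} state the theorem for ``sufficiently small'' $\eta<2\beta^{-1}\sigma_{\max}^{-2}(\bfX)$. Their proof requires $\eta<2/L$, and their Section 4.3 obtains the explicit bound by taking $L=\beta\sigma_{\max}^2(\bfX)$. Whenever that value is a smoothness constant of $\risk$, Theorem~\ref{thm:main} covers their whole interval. In general the value lacks a factor of $K$, and for every $K\ge3$ the conclusion can fail inside that interval (Proposition~\ref{prop:counter}). So the qualifier ``sufficiently small'' is necessary, and Theorem~\ref{thm:main} includes every rate allowed by the original argument. Proposition~\ref{prop:anyrate} extends the conclusion to all $\eta>0$ for cross-entropy and PairLogLoss. It also covers the exponential loss, at the rates given in their footnote to Assumption 3.1.
\end{remark}

\section{Proof}\label{sec:proof}

With $c$ from Definition~\ref{def:ET}, define for $t\ge1$ a comparison curve, the residual, and the amount by which the curve fails to follow gradient descent:
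\[
\bfv(t):=\what\log(ct)+\wtil,\qquad
\bfr(t):=\bfw(t)-\bfv(t),\qquad
\bxi(t):=T(\bfv(t))-\bfv(t+1).
\]
By the triangle inequality,
\begin{equation}\label{eq:split}
\|\bfr(t+1)\|\le\underbrace{\|T(\bfw(t))-T(\bfv(t))\|}_{\text{First Term}}+\underbrace{\|\bxi(t)\|}_{\text{Second Term}} .
\end{equation}
We show that the first term is at most $\|\bfr(t)\|$ and that the second is summable.

\subsection{Bounding the First Term}

The following fact and its proof are standard \citep[cf.][Theorem 2.1.5]{nesterov2004}.

\begin{lemma}\label{lem:nonexp}
If $0<\eta\le2/L$, then $\|T(\bfw)-T(\bfv)\|\le\|\bfw-\bfv\|$ for all $\bfw,\bfv\in\bbR^{dK}$.
\end{lemma}

\begin{proof}
Let $\bDelta:=\nabla\risk(\bfw)-\nabla\risk(\bfv)$. The function $h(\bfq):=\risk(\bfq)-\risk(\bfv)-\nabla\risk(\bfv)^\top(\bfq-\bfv)$ is $L$-smooth, is non-negative by convexity, and has gradient $\bDelta$ at $\bfw$. Thus
\[
0\le h(\bfw-\bDelta/L)\le h(\bfw)-\|\bDelta\|^2/(2L).
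\]
Adding the same inequality with $\bfw$ and $\bfv$ exchanged gives $\bDelta^\top(\bfw-\bfv)\ge\|\bDelta\|^2/L$. Therefore
\[
\|\bfw-\bfv-\eta\bDelta\|^2\le\|\bfw-\bfv\|^2-\eta(2/L-\eta)\|\bDelta\|^2\le\|\bfw-\bfv\|^2.\qedhere
\]
\end{proof}

\subsection{Bounding the Second Term}

Let $m_{n,k}:=\xt^\top\what\ge1$, and let $\theta:=\min\big(\{2\}\cup\{m_{n,k}:(n,k)\in\cI\setminus\cS\}\big)>1$.

\begin{lemma}\label{lem:defect}
We have $\|\bxi(t)\|=O(t^{-\theta})$.
\end{lemma}

\begin{proof}
For every $(n,k)\in\cI$,
\[
\exp(-\xt^\top\bfv(t))=(ct)^{-m_{n,k}}\exp(-\xt^\top\wtil)=O(1/t).
\]
So for large $t$ all relative margins of $\bfv(t)$ exceed $u_0$, and Eqn.~\eqref{eq:ET} gives
\[
g_{n,k}(\bfv(t))=c\,(ct)^{-m_{n,k}}\exp(-\xt^\top\wtil)\,\big(1+O(1/t)\big).
\]
This equals $t^{-1}\exp(-\xt^\top\wtil)+O(t^{-2})$ if $(n,k)\in\cS$, and it is $O(t^{-\theta})$ otherwise. Substituting into Eqn.~\eqref{eq:risk} and using $\bfv(t+1)-\bfv(t)=\what/t+O(t^{-2})$, we get
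\begin{equation}\label{eq:defect}
\bxi(t)=\frac1t\Big(\sum_{(n,k)\in\cS}\eta\exp(-\xt^\top\wtil)\,\xt-\what\Big)+O(t^{-\theta}).
\end{equation}
The expression in parentheses is zero by Assumption~\ref{as:wtilde}.
\end{proof}

\subsection{Putting the Two Bounds Together}

By Eqn.~\eqref{eq:split} and Lemma~\ref{lem:nonexp}, $\|\bfr(t+1)\|\le\|\bfr(t)\|+\|\bxi(t)\|$. Hence
\begin{equation}\label{eq:sum}
\|\bfr(t)\|\le\|\bfr(1)\|+\sum_{s=1}^{t-1}\|\bxi(s)\|,
\end{equation}
which is bounded by Lemma~\ref{lem:defect}, since $\theta>1$. So $\brho(t)=\bfr(t)+\wtil+\what\log c$ is bounded. It follows that $\bfw(t)/\log t\to\what$, and $\what\ne\mathbf{0}$ because its relative margins are at least $1$. This gives the convergence in direction and proves Theorem~\ref{thm:main}. \hfill$\square$

\begin{remark}[Comparison with the original proof]\label{rem:compare}
The proof of \citet{ravi2024} has three main ingredients. The first is the square-summability of the gradients along the trajectory. The second is the divergence of all relative margins of $\bfw(t)$, which rests on a structural theorem about symmetric convex functions (their Appendices E and G). The third is a case analysis on the signs of $\xt^\top\bfr(t)$, begun in their Appendix F and completed by the proof of \citet[Lemma 20]{soudry2018}. The proof above needs none of the three. It also never uses that $\psi$ is symmetric, strictly decreasing or non-negative.
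\end{remark}

\section{Limitations}

\paragraph{Non-convex losses}
Lemma~\ref{lem:nonexp} requires convexity. \citet{ravi2024} assume it too, but the binary theorem of \citet{soudry2018} does not. Our argument says nothing about non-convex losses.

\paragraph{Degenerate datasets}
Without Assumption~\ref{as:wtilde} we prove only $\brho(t)=o(\log t)$ (Proposition~\ref{prop:alldata}). We do not address the conjecture of \citet[Appendix H]{ravi2024} that the assumption holds for almost all separable datasets.

\paragraph{The largest learning rate}
For templates with unbounded gradient, we do not determine how far beyond $2/L$ the conclusion persists. In particular, the counterexample of Appendix~\ref{app:counter} does not cover $K=2$.

\section{Conclusion}

For convex PERM losses, the implicit bias theorem follows from two independent facts. The exponential tail makes a translate of $\what\log t$ an approximate trajectory of gradient descent with summable errors. Convexity and smoothness keep every true trajectory within bounded distance of it. Only the first fact involves the tail, so the method may apply to other convex losses once a suitable curve has been found.

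\appendix

\section{Discussion of the learning rate in \citet{ravi2024}}\label{app:counter}

This appendix gives the example announced in Remark~\ref{rem:rate}.

\begin{proposition}\label{prop:counter}
For every $K\ge3$, there are a PERM loss, a dataset, a learning rate $0<\eta<2\beta^{-1}\sigma_{\max}^{-2}(\bfX)$ and an initialization such that Assumptions~\ref{as:loss}--\ref{as:wtilde} hold, but every iterate has a negative relative margin. In particular, $\bfw(t)/\|\bfw(t)\|$ does not converge to $\what/\|\what\|$.
\end{proposition}

\begin{proof}
\emph{The loss.} Let $\psi(\bfu)=\sum_i\varphi(u_i)$, where $\varphi(u)=e^{-u}$ for $u\ge0$ and $\varphi(u)=1-u+u^2/2$ for $u<0$. Then $\varphi>0$, $\varphi'<0$ and $0<\varphi''\le1$. So Assumptions~\ref{as:loss} and~\ref{as:ET} hold with $\beta=c=1$ and $u_0=0$.

\emph{The data.} Take the two points $\bfx_\pm=(a,\pm1)^\top$ with $a^2=1/59$, both labeled $K$, and let $\eta=59/(20K)$. Then $\sigma_{\max}^2(\bfX)=2$, so $\eta<1=2\beta^{-1}\sigma_{\max}^{-2}(\bfX)$. With $\alpha:=1/(2Ka^2)$, every relative margin of the vector $\alpha\sum_{(n,k)\in\cI}\xt$ equals $\alpha K(\bfx_++\bfx_-)^\top\bfx_\pm=1$. This vector satisfies the KKT conditions, so it is $\what$, and $\cS=\cI$. Assumptions~\ref{as:sep} and~\ref{as:wtilde} hold, the latter with $\wtil=\what\log(\eta/\alpha)$.

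\emph{The trajectory.} Initialize at $\bfw_1=\dots=\bfw_{K-1}=\mathbf{0}$ and $\bfw_K=(-50/a,-50)^\top$. By symmetry, $\bfw_1=\dots=\bfw_{K-1}$ at all times, so the relative margins take only the values $z_\pm:=(\bfw_K-\bfw_1)^\top\bfx_\pm$. Initially $(z_+,z_-)=(-100,0)$. One step adds $-\eta K\big(\varphi'(z_+)\bfx_++\varphi'(z_-)\bfx_-\big)$ to $\bfw_K-\bfw_1$. Since $\eta K\|\bfx_\pm\|^2=3$ and $\eta K\bfx_+^\top\bfx_-=-2.9$, the update is
\[
z_\pm\;\longmapsto\;z_\pm-3\varphi'(z_\pm)+2.9\,\varphi'(z_\mp).
\]
Suppose that the two margins are $-p$ and $q$, in some order, with $p\ge100$ and $0\le q\le1.3p$. This is true initially. After one step they are $q'$ and $-p'$ respectively, where
\[
q'=2p+3-2.9e^{-q}\in[0,\,2.03p],\qquad
p'=2.9(1+p)-q-3e^{-q}\ge1.6p-0.1\ge1.59p .
\]
Thus $p'\ge100$ and $0\le q'\le1.3p'$. By induction, some relative margin is at most $-100$ at every step, whereas all relative margins of $\what$ are positive.
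\end{proof}

For an example in which every class occurs, place $K$ copies of these two points in mutually orthogonal coordinate planes of $\bbR^{2K}$, and give the $y$-th copy the label $y$. The SVM problem and gradient descent decouple across the planes, and $\sigma_{\max}(\bfX)$ is unchanged.

\section{Large learning rates and the exponential loss}\label{app:anyrate}

Lemma~\ref{lem:defect} uses neither Assumption~\ref{as:loss} nor a bound on $\eta$. When Lemma~\ref{lem:nonexp} is unavailable, monotonicity of the gradient can take its place. Let $b:=\max_{(n,k)\in\cI}\|\xt\|=\sqrt2\max_n\|\bfx_n\|$.

\begin{proposition}\label{prop:anyrate}
Let $\psi$ be convex and differentiable, let $\eta>0$, and let Assumptions~\ref{as:ET}--\ref{as:wtilde} hold. Then $\brho(t)=\bfw(t)-\what\log t$ is bounded if and only if $\sum_t\|\nabla\risk(\bfw(t))\|^2<\infty$. These conditions hold in each of the following cases:
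\begin{enumerate}
\item[(a)] $\psi$ is strictly decreasing with bounded gradient, as for cross-entropy and PairLogLoss, and $\eta>0$ is arbitrary;
\item[(b)] $\psi(\bfu)=\sum_ie^{-u_i}$ and $\eta\le1/\big(b^2\risk(\bfw(0))\big)$.
\end{enumerate}
\end{proposition}

Case (b) contains the range $\eta<1/(B^2\risk(\bfw(0)))$ of \citet{ravi2024}, because their constant $B=\sqrt{2K-2}\sum_n\|\bfx_n\|$ is at least $b$. Case (a) uses the perceptron argument of \citet{novikoff1962}, which \citet{wu2024} also apply at large learning rates.

\begin{proof}
Let $\bDelta(t):=\nabla\risk(\bfw(t))-\nabla\risk(\bfv(t))$, so that $\bfr(t+1)=\bfr(t)-\eta\bDelta(t)+\bxi(t)$. Convexity gives $\bDelta(t)^\top\bfr(t)\ge0$, and hence
\[
\|\bfr(t+1)\|\le\big(\|\bfr(t)\|^2+\eta^2\|\bDelta(t)\|^2\big)^{1/2}+\|\bxi(t)\|.
\]
For fixed $y$, the map $x\mapsto\sqrt{x^2+y^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. So induction yields
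\[
\|\bfr(t)\|\le\Big(\|\bfr(1)\|^2+\eta^2\sum_{s=1}^{t-1}\|\bDelta(s)\|^2\Big)^{1/2}+\sum_{s=1}^{t-1}\|\bxi(s)\|.
\]
By Lemma~\ref{lem:defect} and its proof, $\sum_s\|\bxi(s)\|<\infty$ and $\nabla\risk(\bfv(s))=O(1/s)$. The triangle inequality in $\ell^2$ now gives
\begin{equation}\label{eq:G}
\|\bfr(t)\|\le\eta\sqrt{G(t)}+O(1),\qquad\text{where } G(t):=\sum_{s=1}^{t-1}\|\nabla\risk(\bfw(s))\|^2 .
\end{equation}
Thus $\bfr$ is bounded if $G$ is. Conversely, suppose only that $\bfr(t)=o(\log t)$. Then all relative margins of $\bfw(t)$ eventually exceed $\frac23\log t$, so Eqn.~\eqref{eq:ET} gives $\nabla\risk(\bfw(t))=O(t^{-2/3})$, and $G$ is bounded. The three conditions $G=O(1)$, $\bfr=O(1)$ and $\bfr=o(\log t)$ are therefore equivalent.

\emph{Case (a).} Here $M:=\sup_{\bfw}\|\nabla\risk(\bfw)\|$ is finite. Since $g_{n,k}>0$ and $\xt^\top\what\ge1$,
\[
\|\nabla\risk(\bfw)\|^2\le Mb\sum_{(n,k)\in\cI}g_{n,k}(\bfw)\le-Mb\,\what^\top\nabla\risk(\bfw).
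\]
Summing along the trajectory and using Eqn.~\eqref{eq:G}, we get
\[
\eta G(t)\le Mb\,\what^\top(\bfw(t)-\bfw(1))=O\big(\log t+\sqrt{G(t)}\big).
\]
Hence $G(t)=O(\log t)$, and Eqn.~\eqref{eq:G} gives $\bfr(t)=O(\sqrt{\log t})=o(\log t)$.

\emph{Case (b).} Here $g_{n,k}(\bfw)=\exp(-\xt^\top\bfw)$ and $\risk=\sum_{\cI}g_{n,k}$, so $\|\nabla\risk\|\le b\risk$. Suppose $\eta b^2\risk(\bfw)\le1$. Then the numbers $s_{n,k}:=\eta\,\xt^\top\nabla\risk(\bfw)$ lie in $[-1,1]$, where $e^s\le1+s+\frac34s^2$. Thus
\begin{align*}
\risk(T(\bfw))=\sum_{(n,k)\in\cI}g_{n,k}(\bfw)\,e^{s_{n,k}}
&\le\risk(\bfw)-\eta\|\nabla\risk(\bfw)\|^2+\tfrac34\eta^2b^2\risk(\bfw)\|\nabla\risk(\bfw)\|^2\\
&\le\risk(\bfw)-\tfrac{\eta}{4}\|\nabla\risk(\bfw)\|^2 .
\end{align*}
The condition $\eta b^2\risk\le1$ therefore persists along the trajectory, and summing gives $G(t)\le4\risk(\bfw(0))/\eta$.
\end{proof}

\section{Directional convergence without $\wtil$}\label{app:wtilde}

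Assumption~\ref{as:wtilde} served only to cancel the leading term of Eqn.~\eqref{eq:defect}. On any separable dataset that term can be made arbitrarily small, which is enough for convergence in direction.

\begin{proposition}\label{prop:alldata}
Let Assumptions~\ref{as:loss}--\ref{as:sep} hold, let $\risk$ be $L$-smooth, and let $0<\eta\le2/L$. Then $\bfw(t)/\log t\to\what$ for every initialization. In particular, $\bfw(t)/\|\bfw(t)\|\to\what/\|\what\|$.
\end{proposition}

\begin{proof}
Take dual variables $\alpha_{n,k}\ge0$ for the SVM and define
\[
F(\bfq):=\sum_{(n,k)\in\cS}\Big(\eta\exp(-\xt^\top\bfq)+\alpha_{n,k}\,\xt^\top\bfq\Big).
\]
Each summand is bounded below. So for any $\varepsilon>0$, the function $F(\bfq)+\varepsilon\sqrt{1+\|\bfq\|^2}$ is coercive and has a minimizer $\bfq_\varepsilon$, at which $\|\nabla F(\bfq_\varepsilon)\|\le\varepsilon$.

Run Section~\ref{sec:proof} with $\bfq_\varepsilon$ in place of $\wtil$. Eqns.~\eqref{eq:defect} and~\eqref{eq:sum} were derived without Assumption~\ref{as:wtilde}, and the expression in parentheses in Eqn.~\eqref{eq:defect} is now $-\nabla F(\bfq_\varepsilon)$. Hence $\|\bxi(t)\|\le\varepsilon/t+O(t^{-\theta})$, and Eqn.~\eqref{eq:sum} gives
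\[
\limsup_{t\to\infty}\frac{\|\bfw(t)-\what\log t\|}{\log t}\le\varepsilon .
\]
Since $\varepsilon>0$ was arbitrary, the claim follows.
\end{proof}

\end{document}
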